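# Bench-Phase Production Scheduling in Open Pit Mines: Small Absolute Gaps from a Search Tree Independent of Mine Size

Claude

*Autonomous unpublished manuscript*

**Abstract.** The bench-phase scheduling problem asks when to extract each bench of each phase of an open pit and where to send its blocks. Its linear programming relaxation can be weak. We show that, when phases and benches are mined in order, a bounded amount of branching repairs it. A tree of depth $O(K^5/\varepsilon)$, where $K$ counts periods and side constraints, reduces the gap to $\varepsilon$ times the total absolute value of the blocks. The depth does not depend on the number of phases, benches, or blocks. Given an uncapacitated dump, the resulting schedule satisfies all capacity and flow-balance constraints exactly. Blending and minimum production constraints hold up to a similar additive error. The proof rests on a rounding theorem that bounds the integrality gap by the fractional value lying above and below a single bench-phase. Under the exponential time hypothesis, the running time's dependence on $\varepsilon$ is optimal up to the constant in the exponent. For a fixed number of phases and per-period capacity constraints, we also give an additive scheme that is polynomial in $1/\varepsilon$ and in the horizon. Exact solution is NP-hard with two phases.

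**Keywords:** open pit mining • production scheduling • integrality gap • branch-and-bound • approximation schemes

## 1. Introduction

An open pit is usually planned in two steps. The deposit is first divided into phases. The intersections of phases with horizontal benches are then scheduled over the life of the mine, and each extracted block is sent to a plant or a dump. All phases compete for the same fleet and the same plants.

Rivera Letelier et al. (2020) studied the second step, the open pit production scheduling problem (OPPSP), on real deposits. They found linear programming (LP) bounds that exceeded the best schedule by as much as 31%. With cutting planes, heuristics, and branching, they brought the average gap below 1%. Their evidence is computational. It leaves open what controls the gap, whether it can always be closed, and whether the effort must grow with the mine.

In this article, we answer these questions for the absolute gap, measured against the total absolute value of the blocks. The relevant structure is that one bench-phase precedes another exactly when it comes first both in the phase-by-phase sequence and in the bench-by-bench sequence. Clusters can therefore be arranged from left to right. Schedules can be cut and spliced along this arrangement, and the damage is confined to the predecessors and successors of a few clusters.

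We use a measure-splitting theorem to choose a splice with few cuts that reproduces the value and resource use of the LP solution. An earliest-deadline rule repairs the cuts without changing the tonnage of any period. A short sequence of branchings makes the repair cheap. No assumption is made on the distribution of grades or tonnages.

## 2. Formulating the Production Scheduling Problem

### 2.1. Definitions and Notation

Let $\mathcal B$ be the blocks, $\mathcal D$ the destinations, and $1,\dots,T$ the periods. The blocks are partitioned into a set $\mathcal C$ of $n$ clusters, partially ordered by $\prec$. Block $b$ has tonnage $q_b>0$, and $q(S)$ is the tonnage of a set $S$ of clusters. All data are rational.

Variable $y_{b,d,t}$ is the fraction of $b$ sent to $d$ in period $t$. Variable $w_{c,t}$ is the fraction of $c$ extracted by the end of $t$, with $w_{c,0}=0$. We use the formulation with partial integrality of Rivera Letelier et al. (2020):

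$$
\begin{aligned}
\max\quad & p\cdot y &&&(1)\\
\text{s.t.}\quad & w_{c,t}-w_{c,t-1}=\textstyle\sum_{d} y_{b,d,t} && \forall c,\ b\in c,\ t, &(2)\\
& y\ge 0,\quad w_{c,T}\le 1 && \forall c, &(3)\\
& w_{c,t}\le w_{c',t} && \forall c'\prec c,\ t, &(4)\\
& Gy\le g, &&&(5)\\
& w_{c,t}>0\ \Rightarrow\ w_{c',t}=1 && \forall c'\prec c,\ t. &(6)
\end{aligned}
$$

A *schedule* satisfies (2)–(4) and (6). It is *feasible* if it also satisfies (5). The LP relaxation is (1)–(5), and OPT is the optimal value of (1)–(6). Values are arbitrary unless we call them *discounted*, which means $p_{b,d,t}=p_{b,d}/(1+r)^t$.

For a coefficient vector $a$ and $S\subseteq\mathcal C$, define

$$
|a|(S)=\sum_{c\in S}\sum_{b\in c}\max_{d,t}|a_{b,d,t}|,\qquad \|a\|=|a|(\mathcal C).
$$

Under (2) and (3), the clusters in $S$ contribute at most $|a|(S)$ in absolute value to $a\cdot y$.

### 2.2. Side Constraints

Let $Q_t(y)=\sum_{b,d}q_by_{b,d,t}$ be the tonnage mined in period $t$. Fix a destination $d_0$, called the *dump*. We distinguish two kinds of rows in (5).

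- A *tonnage row* has a linear combination of $Q_1,\dots,Q_T$ as its left-hand side. Mining capacities $Q_t\le U_t$ and flow-balance constraints are of this kind.
- A *packing row* has nonnegative coefficients that vanish at $d_0$. Capacities on the other destinations are of this kind.

An instance is *capacitated* if every row is of one of these kinds. Blending and minimum processing constraints are, in general, of neither kind.

### 2.3. Bench-Phase Precedences

In the OPPSP, a cluster is the nonempty intersection $(i,h)$ of phase $i$ and bench $h$. We adopt the common requirement that phases be mined in order within each bench, and take

$$
(i,h)\preceq(i',h')\iff i\le i'\ \text{ and }\ h\le h'.
$$

Let $\xi(c)$ be the position of $c$ in the phase-by-phase sequence and $\eta(c)$ its position in the bench-by-bench sequence. Then

$$
c\preceq c'\iff \xi(c)\le\xi(c')\ \text{ and }\ \eta(c)\le\eta(c'). \tag{7}
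$$

An order given by two rankings as in (7) is *two-dimensional*. Sections 4 and 5 use only this property. They also apply to several pits that share equipment, since the pits can be concatenated in opposite orders in the two rankings.

To *slice* a cluster is to replace it by a chain of $N$ copies, with all block data divided by $N$. A schedule of the original instance yields one of the sliced instance by extracting the copies in turn, with the same destination proportions. Averaging over the copies gives the converse. Both operations preserve the objective and every row. Slicing also preserves (7), if the copies are placed consecutively in both rankings.

## 3. Previous Methodological Work and Contributions of This Article

The work closest to ours is the following.

- Bienstock and Zuckerberg (2010) and Chicoisne et al. (2012) solve large LP relaxations of mine scheduling problems. Rivera Letelier et al. (2020) add cuts and branching for the OPPSP. Our word *hourglass* comes from their cuts, and our disjunctions extend their branching rule from pairs of clusters to pairs of sets.
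- Goycoolea et al. (2021) give a convex mixed-integer formulation of the cutoff grade problem of Lane (1964), in which the extraction sequence is fixed.
- Kolliopoulos and Steiner (2007) give a fully polynomial approximation scheme for the knapsack problem on two-dimensional orders. That problem has one period, one capacity, and nonnegative values. Correa and Schulz (2005) and Ambühl and Mastrolilli (2009) show that total weighted completion time on one machine is polynomial on these orders.
- Carrasco et al. (2022) approximate a net present value scheduling problem by aggregating periods. Bienstock and Muñoz (2018) approximate bounded-treewidth problems by discretization, allowing small violations. Catalán and Canut-de-Bon (2026) show that a stochastic scheduling problem with explicit scenarios is polynomial for orders of bounded width when clusters are extracted whole.

We also borrow several ideas. Bounding a gap by a few exceptional components goes back to Aubin and Ekeland (1976). Splicing solutions to meet several budgets appears in Grandoni et al. (2014). Enclosing a staircase between two coarse staircases is classical in empirical process theory (Dudley 1999). The earliest-deadline rule is due to Horn (1974).

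Our contributions are a bound on the integrality gap (Theorem 1 and Corollary 1) and a search tree whose depth is independent of the size of the mine (Theorem 2). We add a faster scheme for few phases (Theorem 3) and lower bounds (Theorems 4 and 5). We know of no earlier approximation scheme for the OPPSP that respects shared mining and processing capacities exactly.

## 4. Rounding

### 4.1. The Earliest-Deadline Rule

It is convenient to regard material left in the ground as extracted in an extra period $T+1$. Suppose each period has a capacity $u_t$ and each cluster has a *window* of periods $[e(c),l(c)]$. The windows are *monotone* if $c\prec c'$ implies $e(c)\le e(c')$ and $l(c)\le l(c')$.

Give priority to clusters with smaller $l(c)$, breaking ties by a linear extension of $\prec$. In period $t$, the *earliest-deadline rule* extracts unfinished clusters with $e(c)\le t$ in priority order, until the capacity or the clusters run out.

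**Lemma 1.** *Suppose the windows are monotone. Suppose also that, ignoring precedences, all tonnage can be distributed within the windows and the capacities. Then the rule extracts every cluster within its window and satisfies (6).*

*Moreover, let $\Pi$ be an initial segment of the priority order. At the end of period $t$, the unextracted tonnage of the clusters $c\in\Pi$ with $e(c)\le t$ equals*

$$
q\big(\{c\in\Pi: s<e(c)\le t\}\big)-\sum_{\tau=s+1}^{t}u_\tau \tag{8}
$$

*for some $s\in\{0,\dots,t\}$.*

**Proof.** Call this tonnage $B_t$. Since $\Pi$ is served first, $B_0=0$ and

$$
B_t=\max\big\{0,\ B_{t-1}+q(\{c\in\Pi:e(c)=t\})-u_t\big\}.
$$

Taking the last $s\le t$ with $B_s=0$ gives (8).

Now let $\Pi=\{c:l(c)\le t\}$. The clusters counted in (8) have windows inside $[s+1,t]$. By hypothesis they fit in those periods, so $B_t=0$ and all deadlines are met.

Finally, a predecessor of $c$ becomes available no later than $c$ and has higher priority. It is therefore finished before $c$ is touched. □

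### 4.2. Splicing

We use the following theorem of Stromquist and Woodall (1985). Given $k$ nonatomic probability measures on an interval and $\alpha\in[0,1]$, some union of at most $k$ intervals has measure $\alpha$ under each of them.

**Lemma 2.** *Let $v_0,\dots,v_K:[0,N]\to\mathbb R^K$ be integrable, and let $\lambda_0,\dots,\lambda_K$ be convex weights. There is a labeling $\kappa:[0,N]\to\{0,\dots,K\}$ that changes value at no more than $4K^2$ points and satisfies*

$$
\int v_{\kappa(s)}(s)\,ds=\sum_k\lambda_k\int v_k(s)\,ds .
$$

**Proof.** Discard the zero weights, and let $\bar v_k$ be the $\lambda$-weighted average of $v_k,v_{k+1},\dots$. Then $\bar v_k=\alpha v_k+(1-\alpha)\bar v_{k+1}$ for some $\alpha\in[0,1]$.

We assign the labels in turn. Before label $k$ is assigned, the unlabeled set $Z$ carries the integrand $\bar v_k$. Let $f=(v_k-\bar v_{k+1})\mathbf 1_Z$. Apply the cited theorem to the nonzero positive and negative parts of the coordinates of $f$, after normalizing them. We obtain a union $S$ of at most $2K$ intervals with $\int_Sf=\alpha\int f$.

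Give label $k$ to $S\cap Z$, and let $Z\setminus S$ carry $\bar v_{k+1}$. The total integral is unchanged. The last label takes whatever remains. There are at most $K$ steps, and each adds at most $4K$ endpoints. □

### 4.3. The Hourglass Bound

Let $(w^*,y^*)$ satisfy (2)–(4), and let $F_t=\{c:0<w^*_{c,t}<1\}$. For $c\in F_t$, the *hourglass* of $c$ in period $t$ is

$$
H_t(c)=\{c'\in F_t: c'\preceq c\ \text{ or }\ c\preceq c'\}.
$$

The *lateral order* lists the clusters by nondecreasing $\xi-\eta$, with ties broken arbitrarily. If $c$ comes before $c'$ in this order, then (7) simplifies to

$$
c\preceq c'\iff\eta(c)\le\eta(c'),\qquad c'\preceq c\iff\xi(c')\le\xi(c). \tag{9}
$$

Indeed, $\xi(c)-\xi(c')\le\eta(c)-\eta(c')$, so in each case the stated inequality implies the other one required by (7). A *strip* is a set of consecutive clusters in the lateral order.

**Theorem 1.** *Let $\prec$ be two-dimensional, and let $(w^*,y^*)$ satisfy (2)–(4). Let $a^1,\dots,a^m$ be coefficient vectors, let $K=m+T$, and partition $\mathcal C$ into $N$ strips. There are a schedule $(w,y)$ and a set $R\subseteq\bigcup_tF_t$ such that:*

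*(a) $Q_t(y)=Q_t(y^*)$ for every $t$;*

*(b) $|a^i\cdot y-a^i\cdot y^*|\le 2|a^i|(R)$ for every $i$;*

*(c) $a^i\cdot y\le a^i\cdot y^*$ whenever $a^i$ is nonnegative and vanishes at the dump;*

*(d) $R$ is covered by at most $4K^2$ strips and $16K^2T$ hourglasses.*

*They can be computed in time $(N+K)^{O(K^2)}$ times a polynomial in the input size.*

**Proof.** Let $A(y)\in\mathbb R^K$ list the numbers $a^i\cdot y$ and $Q_t(y)$.

*Step 1: Decompose.* For $\theta\in(0,1]$, extract each cluster $c$ entirely in the first period $t$ with $w^*_{c,t}\ge\theta$, or in period $T+1$ if there is none. If $t\le T$, use the destination proportions $y^*_{b,d,t}/(w^*_{c,t}-w^*_{c,t-1})$. By (4), this defines a schedule $(w^\theta,y^\theta)$, and $y^*=\int_0^1y^\theta\,d\theta$.

There are at most $nT+1$ distinct such schedules. By Carathéodory's theorem, there are thresholds $\theta_0,\dots,\theta_K$ and convex weights $\lambda_k$ with $A(y^*)=\sum_k\lambda_kA(y^{\theta_k})$.

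*Step 2: Splice.* Represent the $j$th strip by the interval $(j-1,j]$. On this interval, let $v_k$ be constant and equal to the strip's contribution to $A(y^{\theta_k})$. Apply Lemma 2.

On each strip, let $(\bar w,\bar y)$ be the average of the schedules $(w^{\theta_k},y^{\theta_k})$, weighted by the length of the part labeled $k$. Then $(\bar w,\bar y)$ satisfies (2) and (3), and

$$
A(\bar y)=A(y^*),\qquad \bar w_{c,t}=w^*_{c,t}\quad\text{for } c\notin F_t. \tag{10}
$$

The second identity holds because every threshold leaves the values 0 and 1 unchanged.

Call a strip a *seam* if its interval contains a change of label. There are at most $4K^2$ seams. The remaining strips form maximal consecutive *runs*. On each run, $\bar y$ agrees with a single $y^{\theta_k}$.

*Step 3: Release a few clusters.* Put a cluster $c$ in $R$ if there is a period $t$ with $c\in F_t$ such that one of the following holds:

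- $c$ lies in a seam;
- $c$ lies in a run that does not contain all of $H_t(c)$.

To prove (d), fix a run and a period $t$. Let $J$ consist of the clusters of $F_t$ that come after the run. Suppose a cluster of the run is comparable with some member of $J$. By (9), it is then comparable with the member of largest $\eta$ or with the member of smallest $\xi$. Thus, two hourglasses cover all clusters released on account of $J$.

For the clusters of $F_t$ that come before the run, use instead those of smallest $\eta$ and largest $\xi$. Each end of a run with clusters beyond it touches a seam, so there are at most $8K^2$ such ends. This proves (d).

*Step 4: Define windows.* A cluster $c\notin R$ either belongs to no $F_t$ or lies in a run. In both cases, $\bar y$ extracts it in a single period $t(c)\le T+1$. We claim that, for $c\notin R$ and every $t$,

$$
c'\preceq c\ \Rightarrow\ \bar w_{c',t}\ge\bar w_{c,t},\qquad
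c\preceq c'\ \Rightarrow\ \bar w_{c',t}\le\bar w_{c,t}. \tag{12}
$$

If $c$ and $c'$ both belong to $F_t$, then they lie in the same run. They follow the same schedule $w^{\theta_k}$, and (12) holds. Otherwise, (4) implies that the predecessor has $w^*$-value 1 or the successor has $w^*$-value 0 in period $t$. By (10), that value is the same in $\bar w$, and (12) again holds.

For every cluster $c'$, define

$$
e(c')=\max\{t(c):c\notin R,\ c\preceq c'\},\qquad
l(c')=\min\{t(c):c\notin R,\ c'\preceq c\},
$$

with default values 1 and $T+1$, respectively. These windows are monotone. By (12), $\bar y$ extracts every cluster within its window. In particular, $e(c)=l(c)=t(c)$ for $c\notin R$.

*Step 5: Repair.* Let $u_t=Q_t(y^*)$ for $t\le T$, and let $u_{T+1}$ be the remaining tonnage. By (10) and Step 4, $\bar y$ verifies the hypothesis of Lemma 1. Apply the earliest-deadline rule. The capacities sum to $q(\mathcal C)$ and all tonnage is placed, so each period is filled exactly. This proves (a).

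Each cluster outside $R$ stays in period $t(c)$, and we keep its destinations from $\bar y$. Send whatever is extracted from $R$ to the dump. The resulting $y$ differs from $\bar y$ only on $R$. Together with (10), this gives (b) and (c).

*Running time.* Only Step 2 needs comment. Enumerate the set of seams and one label for each run. For each choice, solve a linear program for convex weights on the seams such that $A(\bar y)=A(y^*)$. By Lemma 2, some choice succeeds, and Steps 3–5 apply to any that does. There are $(N+K)^{O(K^2)}$ choices. □

From now on, $a^1,\dots,a^m$ are the objective and the rows of $G$ other than tonnage rows, and $K=m+T$.

**Corollary 1.** *Consider a capacitated instance with two-dimensional precedences and an optimal LP solution $(w^*,y^*)$. Then the instance is feasible and*

$$
p\cdot y^*-\mathrm{OPT}\ \le\ 40K^2T\max_{t,\ c\in F_t}|p|\big(H_t(c)\big),
$$

*where an empty maximum is zero.*

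**Proof.** Use strips of one cluster each. A fractional cluster belongs to its own hourglass, so $R$ is covered by $20K^2T$ hourglasses. The schedule is feasible by (a) and (c), and (b) bounds its loss. □

The bound is local. The fractional clusters may form one connected set that contains the whole mine, provided that no single hourglass holds much value.

## 5. Branch-and-Bound

We now make every hourglass light by branching. Each branching fixes a set of $w$ variables to 0 or 1, and no cutting planes are needed.

### 5.1. The Search Tree

Let $0<\varepsilon\le1$ and $M=\lceil144\,mK^2T/\varepsilon\rceil$. Define

$$
\mu(S)=\frac1m\sum_{i=1}^m\frac{|a^i|(S)}{\|a^i\|},
$$

omitting terms with $a^i=0$. Thus, $\mu(\mathcal C)\le1$.

Slice each cluster $c$ with $\mu(c)>1/M$ into $\lceil M\mu(c)\rceil$ copies. This adds at most $M$ clusters, and every cluster now has weight at most $1/M$.

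Any list of the clusters can then be divided into at most $M$ consecutive groups of weight at most $2/M$. To do so, close a group as soon as its weight reaches $1/M$, and let an $M$th group take everything that remains.

Divide three lists in this way. The lateral order gives the strips. The order by $\xi$ gives a group index $i(c)$, and the order by $\eta$ gives a group index $j(c)$. For $1\le i,j\le M-1$, let

$$
C^-_{i,j}=\{c:i(c)\le i,\ j(c)\le j\},\qquad C^+_{i,j}=\{c:i(c)>i,\ j(c)>j\}.
$$

Every member of $C^-_{i,j}$ precedes every member of $C^+_{i,j}$. By (6), each schedule satisfies, in each period $t$, at least one of

$$
w_{c,t}=1\quad\forall c\in C^-_{i,j}\ \ \text{(up-branch)},\qquad
w_{c,t}=0\quad\forall c\in C^+_{i,j}\ \ \text{(down-branch)}. \tag{13}
$$

**Algorithm 1** (Staircase Branching)

1. Slice the heavy clusters and form the groups.
2. Build a binary tree by doing the following along every branch, for $t=1,\dots,T$. Start from $(i,j)=(1,M-1)$. While $i\le M-1$ and $j\ge1$, branch on (13). In the up-branch, increase $i$ by one. In the down-branch, decrease $j$ by one.
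3. Solve the LP relaxation of the sliced instance at every leaf. If all are infeasible, report infeasibility.
4. Otherwise, let UB be the largest LP value. Round a solution attaining it by Theorem 1.

**Theorem 2.** *Let $\prec$ be two-dimensional. The tree of Algorithm 1 has depth at most $2MT=O(K^5/\varepsilon)$, and the algorithm runs in time $2^{O(K^5/\varepsilon)}$ times a polynomial in the input size. It either correctly reports infeasibility or returns a schedule $(w,y)$ such that:*

- *$p\cdot y\ge\mathrm{UB}-\varepsilon\|p\|$, and no feasible schedule has value above UB;*
- *all tonnage rows and packing rows hold exactly;*
- *every other row $a\cdot y\le\gamma$ is violated by at most $\varepsilon\|a\|$.*

*In particular, the returned schedule is feasible if the instance is capacitated.*

**Proof.** Each period contributes fewer than $2M$ branchings to a path. Since (13) is valid, every feasible schedule is feasible at some leaf. This justifies both the report of infeasibility and the bound UB.

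Fix a leaf, a period $t$, and a pair $(i_0,j_0)\in\{1,\dots,M-1\}^2$. The walk in Step 2 starts in the region $\{i\le i_0,\ j\ge j_0\}$ and eventually leaves it. There are two cases.

- It leaves by an up-branch at $(i_0,j)$ with $j\ge j_0$. Then all of $C^-_{i_0,j_0}$ is fixed to 1 in period $t$.
- It leaves by a down-branch at $(i,j_0)$ with $i\le i_0$. Then all of $C^+_{i_0,j_0}$ is fixed to 0 in period $t$.

Take any LP solution at this leaf and two clusters $c\prec c'$ in $F_t$. We have $i(c)\le i(c')$ and $j(c)\le j(c')$. If both inequalities were strict, taking $(i_0,j_0)=(i(c),j(c))$ would show that $c$ or $c'$ is fixed. Hence, comparable members of $F_t$ share one of their two groups.

Every hourglass therefore has weight at most $4/M$. By Theorem 1(d),

$$
\mu(R)\le4K^2\cdot\frac2M+16K^2T\cdot\frac4M\le\frac{72K^2T}{M}\le\frac{\varepsilon}{2m}.
$$

It follows that $2|a^i|(R)\le2m\,\mu(R)\,\|a^i\|\le\varepsilon\|a^i\|$ for every $i$. Parts (a)–(c) of Theorem 1 now give the stated guarantees.

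There are at most $4^{MT}$ leaves, and the rounding enumerates $(M+K)^{O(K^2)}$ choices. Both numbers are $2^{O(K^5/\varepsilon)}$. □

### 5.2. Long Horizons

With discounted values, the horizon can be removed from the exponent.

**Corollary 2.** *Suppose that $\prec$ is two-dimensional and that values are discounted at rate $r>0$. Suppose (5) consists of nonnegative per-period capacities on mining and on destinations other than the dump. A feasible schedule of value at least $\mathrm{OPT}-\varepsilon\|p\|$ can be found in time polynomial in the input size, multiplied by:*

*(a) $2^{O((|\mathcal D|\tau)^5/\varepsilon)}$, where $\tau=\lceil\ln(2/\varepsilon)/\ln(1+r)\rceil$;*

*(b) $2^{O(\varepsilon^{-6})}$, whatever the rate $r$, if only mining, or only one destination, has a capacity.*

**Proof.** For (a), deleting all extraction after period $\tau$ preserves feasibility. It loses at most $(1+r)^{-\tau}\|p\|\le\varepsilon\|p\|/2$. Apply Theorem 2 with accuracy $\varepsilon/2$ to the truncated instance, in which $K=O(|\mathcal D|\tau)$.

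For (b), merge the periods having the same value of $\lceil3(1+r)^{1-t}/\varepsilon\rceil$ into an epoch. Give each epoch the sum of its capacities and the values of its first period. There are $O(1/\varepsilon)$ epochs, and every feasible schedule induces a feasible schedule over epochs.

Conversely, take a feasible schedule over epochs. Within each epoch, extract the prescribed amounts along a linear extension of $\prec$, with the prescribed destination proportions. Move to the next period whenever further extraction would exceed the single capacity. This gives a feasible schedule of the original instance.

Each conversion changes the value by at most $\varepsilon\|p\|/3$. Apply Theorem 2 with accuracy $\varepsilon/3$ and $K=O(1/\varepsilon)$. □

## 6. Mines with Few Phases

The *width* of $\prec$ is the largest number of pairwise incomparable clusters. It is at most the number of phases, because each phase is a chain. When the width is fixed, we can avoid exponential dependence on both $T$ and $1/\varepsilon$. Two-dimensionality is not needed here.

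**Theorem 3.** *Let $\prec$ have width $\omega$. Suppose (5) consists of mining capacities $Q_t\le U_t$ and of packing rows that each involve one period, all with nonnegative right-hand sides. Let $P=\max_c|p|(\{c\})$. A feasible schedule of value at least $\mathrm{OPT}-\varepsilon P$ can be found in time $(nT/\varepsilon)^{O(\omega^2)}$ times a polynomial in the input size.*

**Proof.** Slice every cluster into $N=\lceil2\omega T/\varepsilon\rceil$ copies. The width is unchanged, and there are $n'=nN$ slices. A predecessor-closed set is determined by its maximal elements, so there are at most $(n'+1)^\omega$ such sets.

Take an optimal schedule. Let $e(c)$ and $l(c)$ be the first and last periods in which it extracts slice $c$, counting period $T+1$. By (6), $c\prec c'$ implies $l(c)\le e(c')$, so these windows are monotone.

Call $c$ *open at $t$* if $e(c)\le t<l(c)$. Slices open at the same time are incomparable. Hence, at most $\omega T$ slices have $e(c)<l(c)$.

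Apply Lemma 1 with $u_t=U_t$ and $u_{T+1}=q(\mathcal C)$. Slices with $e(c)=l(c)$ keep their periods, and we keep their destinations. Send the others to the dump. The new schedule is feasible and loses at most $2\omega TP/N\le\varepsilon P$.

We next show that its state $w_{\cdot,t}$ belongs to a short list. The set $I_t=\{c:e(c)\le t\}$ is predecessor-closed. Slices outside $I_t$ are untouched, and slices of $I_t$ that are not open are complete.

Let $c_1,\dots,c_k$ be the open slices in priority order, where $k\le\omega$. Apply (8) to the initial segment ending at $c_h$. The total unextracted tonnage of $c_1,\dots,c_h$ is

$$
q\big(I_t\setminus(I_{s_h}\cup\{c_{h+1},\dots,c_k\})\big)-\sum_{\tau=s_h+1}^tU_\tau
$$

for some $s_h\le t$. The state is therefore determined by $I_t$, the list $c_1,\dots,c_k$, and the $k$ pairs $(s_h,I_{s_h})$. These data have at most $(n'+1)^{2\omega}\big((T+1)(n'+1)^\omega\big)^\omega$ possible values.

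For each $t$, enumerate the resulting vectors. Keep those that lie in $[0,1]^{n'}$ and satisfy (6). Join a state of period $t-1$ to a state of period $t$ if their difference is nonnegative and can be mined and routed within the constraints of period $t$. The length of this arc is the best routing value, found by linear programming.

Every path from the zero state to period $T$ is a feasible schedule. The states of the schedule constructed above form such a path, so a longest path has the required value. □

## 7. Limits of the Methodology

Our guarantees use an absolute error, take time exponential in $1/\varepsilon$ in general, and relax blending constraints. We show that each of these features is unavoidable. Throughout this section, $r>0$ is any fixed rational number, values are discounted, and $\delta=1/(1+r)$.

### 7.1. Many Phases

**Theorem 4.** *Consider OPPSP instances with two periods, one destination, and only mining capacities.*

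*(a) Deciding whether $\mathrm{OPT}>0$ is NP-hard.*

*(b) Under the exponential time hypothesis, no algorithm finds a feasible schedule of value at least $\mathrm{OPT}-\varepsilon\|p\|$ in time $2^{o(1/\varepsilon)}$ times a polynomial.*

*Moreover, feasibility is NP-hard for one period with a capacity, a minimum production constraint, and one blending constraint.*

**Proof.** Take a PARTITION instance $a_1,\dots,a_k$ with sum $2A$, scaled so that $A$ is an integer and every $a_i\ge3$.

Phase $i$ has three clusters, on benches $3(k-i)+1$ through $3(k-i)+3$. Their tonnages are $1,\ a_i-2,\ 1$, and their values are $-1,\ 0,\ 1$. Clusters in different phases are incomparable. Add a final cluster of tonnage 1 and value $r$ in phase $k+1$, on bench $3k+1$. It follows all the others. Let $U_1=A$ and $U_2=A+1$.

A partition gives a schedule of value $r\delta^2$. Conversely, suppose a feasible schedule has positive value. By (4), each of the first $k$ phases contributes a nonpositive amount. Some fraction $\varphi>0$ of the final cluster is therefore extracted, necessarily in period 2. All other clusters are then complete, and

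$$
A-1+\varphi\le Q_1\le A.
$$

Let $s_i\ge0$ be the difference between the period-1 fractions of the first and last clusters of phase $i$. The value of the schedule is $r\delta^2(\varphi-\sum_is_i)$, so $\sum_is_i<\varphi\le1$.

Since $s_i<1$, condition (6) implies that phase $i$ contributes either $s_i$ or $a_i-s_i$ to $Q_1$. Some subset of the $a_i$ thus has a sum strictly between $A-1$ and $A+1$. That sum is $A$, which proves (a).

Here $\|p\|=\delta(2k+r)$, so an accuracy $\varepsilon=\Theta(1/k)$ decides the instance. Under the exponential time hypothesis, PARTITION has no algorithm running in time $2^{o(k)}$ times a polynomial (Jansen et al. 2016). This proves (b).

For the last statement, delete the final cluster and period 2, and require $Q_1=A$. Give the three clusters of each phase contaminant grades $1,\ \tfrac12,\ 0$, and limit the average grade to $\tfrac12$. The blending constraint reads $\sum_is_i\le0$. Every phase is then untouched or complete, so the instance is feasible exactly when a partition exists. □

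By (a), no polynomial algorithm guarantees a positive fraction of OPT unless P = NP.

### 7.2. Two Phases

Theorem 3 cannot be made exact unless P = NP.

**Theorem 5.** *The OPPSP is NP-hard with two phases, two destinations, and one constant mill capacity as its only side constraint.*

**Proof.** Take a knapsack instance with capacity $A$, sizes $a_i\le A$, and profits $\pi_i$, for $i=1,\dots,k$, all positive integers. Let $T=2k$, and let the mill capacity be $C=2A+1$. Define

$$
\rho_i=\frac{\pi_i}{\delta^{2i-1}-\delta^{2i}},\qquad
\bar\rho=\sum_i\rho_i,\qquad
\Lambda=\frac{\bar\rho+1}{\delta^T},
$$

$$
B=\Lambda C\sum_{t=1}^T\delta^t,\qquad
\Gamma=\frac{B+\bar\rho+1}{\delta^T(1-\delta)}.
$$

Ore is worth $\Lambda$ per tonne at the mill and nothing at the other destination.

Phase 2 is one cluster of $A$ tonnes of ore on bench 1. Phase 1 has a worthless cluster on bench 1, followed by $3k$ *jobs*. A job consists of three consecutive clusters: a one-tonne cluster of value $-\Gamma$, an ore cluster, and a one-tonne cluster of value $\Gamma$ plus a bonus. The one-tonne clusters have the same value at both destinations.

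For each $i$ in turn there are three jobs, with $C$, $a_i$, and $C-a_i$ tonnes of ore. The middle one has bonus $\rho_i$. The two *outer* ones have no bonus.

Let $S$ be a feasible knapsack solution. Extract one outer job per period. Extract middle job $i$ in period $2i-1$ if $i\in S$, and in period $2i$ otherwise. For $i\in S$, keep $a_i$ tonnes of ore away from the mill in period $2i-1$, and draw $a_i$ tonnes from phase 2 in period $2i$. The mill is always full, and the value is

$$
B+\sum_i\rho_i\delta^{2i}+\sum_{i\in S}\pi_i. \tag{14}
$$

Conversely, consider an optimal schedule. Its value is at least $B$. The $\pm\Gamma$ terms of every job have a nonpositive sum.

Suppose the first cluster of a job is completed in period $s$ and its ore is not completed in that period. These terms then sum to at most $-\Gamma\delta^s(1-\delta)$, and the total value is negative. Hence, the ore of each job is extracted in one period or not at all.

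Let $\ell_t$ be the integer tonnage of phase-1 ore extracted in period $t$. If $\sum_t(C-\ell_t)^+>A$, the mill is short of at least one tonne of ore in total. The value is then at most $B-\Lambda\delta^T+\bar\rho<B$. Therefore, $\sum_t(C-\ell_t)^+\le A$.

In particular, $\ell_t>A$ for all $t$. The jobs of a period are consecutive, so every period contains an outer job. There are $2k$ outer jobs, and so each period contains exactly one.

Middle job $i$ is thus in period $2i-1$ or $2i$. Let $S$ collect the indices for which it is in period $2i-1$. Then $\sum_{i\in S}a_i=\sum_t(C-\ell_t)^+\le A$, and the value is at most (14). Hence, OPT determines the knapsack optimum. All the numbers have polynomial encoding length. □

### 7.3. Other Precedences and Remaining Questions

Corollary 1 fails for general orders. For even $k$, create one cluster for each vertex and each edge of the complete graph on $k$ vertices, with each edge preceded by its endpoints. Vertices have tonnage $k^2$ and value 0. Edges have tonnage 1 and value 1 after discounting. Take one period, with capacity equal to half the total tonnage.

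Extracting half of every cluster is LP-optimal and has value $\frac12\binom k2$. A feasible schedule completes at most $k/2$ vertices, so its value is at most $\binom{k/2}2$. The gap is at least $k^2/8$, although every hourglass has value less than $k$.

Two limitations remain. First, the constants in Theorems 1 and 2 are worst-case bounds. They are far too large to predict the gaps or running times observed on real mines, and we report no computations. Second, we have not settled the case in which mining and processing are both limited, the number of phases is unbounded, and the horizon grows while the discount rate tends to zero.
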